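\documentclass[11pt]{article}
\usepackage{amsmath,amssymb,amsthm}
\usepackage{fullpage}
\usepackage{hyperref}

\newcommand{\bE}{\mathbb{E}}
\newcommand{\bI}{\mathbb{I}}
\newtheorem{theorem}{Theorem}
\newtheorem{assumption}{Assumption}
\newtheorem{proposition}{Proposition}

\title{\textbf{Proving the Greedy Guarantee for Teaching When To Defer \\ via a Single Count}}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
A person who works with a classifier can be taught, from a few examples, where to accept its answer. Mozannar, Satyanarayan and Sontag modeled this process and proved that, when each example is generalized only to a consistent region, the benefit of teaching is nonnegative, monotone and submodular, and greedy selection attains a $1-1/e$ fraction of the best possible benefit. In this work, we give a shorter, self-contained proof of their whole theorem. We compare two lists of $k$ teaching sets by counting how many sets in each list reach a given data point. The resulting inequality is monotonicity for $k=1$, submodularity for $k=2$, and the greedy recurrence when $k$ is the teaching budget. The proof has no marginal gains and no telescoping sum, and the greedy bound does not pass through submodularity.
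\end{abstract}

\section{Introduction}\label{sec:intro}
In AI assisted decision making, a human chooses on each instance between their own answer and that of a model. Choosing well requires some knowledge of where the model is reliable. Mozannar, Satyanarayan and Sontag \cite{mss} propose to supply this knowledge before deployment through a small set of examples, each of which tells the human what to do in a region around it. They select the examples greedily, and their main theorem says that this selection is near-optimal.

Their proof has four stages. An induction on the teaching set gives monotonicity. A calculation with differences of regions gives submodularity. A telescoping sum over the optimal set turns these two properties into a bound on one greedy step. Finally, that bound is iterated.

In this work, we replace the first three stages by one inequality for the loss $L$ of the taught human. If each of the teaching sets $U_1,\dots,U_k$ contains $D$, and together they contain $E$, then
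\[
L(U_1)+\dots+L(U_k)\le (k-1)L(D)+L(E).
\]
The reason can be seen at a single data point. If $D$ has an example that applies to the point, then every $U_s$ has one, and if $E$ has such an example, then some $U_s$ has one. The conclusion of each of the three stages follows by substitution.

We recall the decision problem in section \ref{sec:problem} and the model of the learner in section \ref{sec:human}. We state the theorem and the inequality in section \ref{sec:approach}, and compare our argument with the existing ones in section \ref{sec:discussion}. The proofs, in Appendix \ref{apx:proofs}, rely on no cited result.

\section{Related Work}\label{sec:related}
The model, the algorithm and Theorem \ref{th:main} are due to \cite{mss}, whose analysis of the greedy step follows \cite[Theorem 1.5]{kg}. Their proof already uses the fact that consistent regions cannot disagree at a data point, which is also our starting point. We know of no other published proof of their theorem. The follow-up work \cite{mlw} keeps the idea of a prior corrected on local regions, but finds the regions by continuous optimization. Greedy teaching of human learners was analyzed earlier by \cite{sbb}, for a different learner model.

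The factor $1-1/e$ is classical. It was obtained by \cite{cfn} for facility location and by \cite{nwf} for monotone submodular functions, and \cite{hp} treat weighted coverage directly. The geometric recurrence that ends our proof is the one from this literature.

Two earlier ideas are closest to ours. Young \cite[Section 3]{young} analyzes greedy set cover by averaging over the sets of an optimal cover, one element at a time. Our case $k=m$ is an average of this kind, taken against an optimum that need not cover everything. Nemhauser, Wolsey and Fisher \cite{nwf} show that monotonicity and submodularity together can be expressed by a single inequality between a set function and its marginal gains. Our inequality is likewise a standard consequence of these two properties, and we do not claim it as a new fact about set functions. What we add is the observation that, for this learner, it can be proved first by a direct count, and that the entire theorem can be read off from it.

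\section{Problem Setup}\label{sec:problem}
We use the setting of \cite{mss}. There is a dataset $S=\{x_i,z_i,y_i\}_{i=1}^n$, where $x_i$ is the input seen by the AI, $z_i$ is the input seen by the human and $y_i$ is the label. The AI predicts $\pi_Y(x_i)$ and sends a message $a_i$. The human either answers $h(z_i,a_i)$, which we call action $0$, or defers to the AI, which we call action $1$. Teaching changes neither the AI nor $h$.

\paragraph{System objective.} For a nonnegative loss $l$, the two actions at point $i$ have costs
\[
c_i(0)=\bE[l(h(z_i,a_i),y_i)],\qquad c_i(1)=\bE[l(\pi_Y(x_i),y_i)],
\]
where the expectations account for any randomness in the predictors. The recommended action is $r_i=\bI\{c_i(0)\ge c_i(1)\}$, so that
\begin{equation}\label{eq:best}
c_i(r_i)=\min\{c_i(0),c_i(1)\}.
\end{equation}
The teacher wants the total cost of the human's actions on $S$ to be small.

\section{Human Mental Model}\label{sec:human}
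The rule by which the human picks an action is called the \emph{rejector}. It depends on a prior rule $g_0(z,a)\in\{0,1\}$ and a similarity measure $K(\cdot,\cdot)\ge 0$. In \cite{mss} the two arguments of $K$ are used interchangeably; we always write the teaching example second. Let $T\subseteq[n]$ index the examples available for teaching. Each $j\in T$ comes with its action $r_j$ and a radius $\gamma_j\ge0$, and its \emph{region} is $\{i\in[n]: K(z_i,z_j)>\gamma_j\}$. A \emph{teaching set} is a subset $D\subseteq T$.

\begin{assumption}[Form of the rejector; Assumption 2 of \cite{mss}]\label{as:form}
Let $B_i(D)=\{j\in D: K(z_i,z_j)>\gamma_j\}$. After being taught $D$, the human's action at point $i$ is
\[
r(z_i,a_i;D)=
\begin{cases}
\displaystyle\arg\max_{b\in\{0,1\}}\sum_{j\in B_i(D)}\bI\{r_j=b\}\,K(z_i,z_j), & \text{if } B_i(D)\neq\emptyset,\\[3ex]
g_0(z_i,a_i), & \text{otherwise.}
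\end{cases}
\]
\end{assumption}

Every weight in this vote is strictly positive, so a unanimous vote returns the common action of the voters.

\section{Teaching the Learner}\label{sec:approach}
\paragraph{Formulation.} The loss after teaching $D$, and the benefit of teaching it, are
\[
L(D)=\sum_{i=1}^n c_i\big(r(z_i,a_i;D)\big),\qquad F(D)=L(\emptyset)-L(D).
\]
Given a budget $1\le m\le |T|$, let $D^*$ minimize $L$ among teaching sets with at most $m$ elements. The guarantee of \cite{mss} is for the value $\alpha=1$ of their consistency parameter, which means the following.

\begin{assumption}[Radius consistency; Assumption 3 of \cite{mss}]\label{as:consistent}
For all $i\in[n]$ and $j\in T$, if $K(z_i,z_j)>\gamma_j$ then $r_i=r_j$.
\end{assumption}

\paragraph{Greedy Selection.} \texttt{GREEDY-SELECT} starts from $D_0=\emptyset$. For $t=0,\dots,m-1$ it sets $D_{t+1}=D_t\cup\{j\}$, where $j\in T\setminus D_t$ minimizes $L(D_t\cup\{j\})$ and ties are broken arbitrarily.

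This is the form in which the algorithm is analyzed in \cite[Appendix B]{mss}, where each example is given its largest consistent region. We allow any consistent radii. The main text of \cite{mss} describes the algorithm as a joint search over the example and its radius, and Appendix \ref{apx:joint} shows that the theorem holds for that form too.

\paragraph{Theoretical Guarantees.} We prove Theorem 1 of \cite{mss} in full. Since $F(\emptyset)=0$, the property called positivity there is nonnegativity.

\begin{theorem}[\cite{mss}]\label{th:main}
Under Assumptions \ref{as:form} and \ref{as:consistent}, $F$ is nonnegative, monotone and submodular, and the output of \texttt{GREEDY-SELECT} satisfies
\[
L(D_m)\le\Big(1-\frac1e\Big)L(D^*)+\frac1e\,L(\emptyset).
\]
\end{theorem}

All four claims come from the next proposition.

\begin{proposition}\label{prop:count}
Under Assumptions \ref{as:form} and \ref{as:consistent}, let $k\ge1$ and let $D,E,U_1,\dots,U_k$ be teaching sets with $D\subseteq\bigcap_s U_s$ and $E\subseteq\bigcup_s U_s$. Then
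\begin{equation}\label{eq:key}
L(U_1)+\dots+L(U_k)\le (k-1)L(D)+L(E).
\end{equation}
\end{proposition}

Both statements are proved in Appendix \ref{apx:main}.

\section{Discussion}\label{sec:discussion}
The argument consists of one count, three substitutions and a geometric recurrence. In \cite{mss}, one has to determine which data points change their cost when an example is added, once for monotonicity and again for submodularity. Here we compare losses and not increments of losses, so those points never have to be identified.

The shortest alternative that we can assemble from known arguments goes through coverage functions. One writes $F$ as a weighted coverage function, checks that such functions are monotone and submodular, proves the pigeonhole bound on one greedy step as in \cite{hp}, and solves the recurrence. Proposition \ref{prop:count} does the work of all but the last of these steps, and it needs neither the weights nor separate arguments for the structural claims and the greedy step. The saving over this route is smaller than the saving over \cite{mss}, and the final recurrence is the same in all three proofs.

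One limitation is that the count uses the form of this learner, so it is not a new analysis of general submodular maximization. Another, shared with \cite{mss}, is that it requires $\alpha=1$. Without consistency, an example can make the human worse at a point in its region. On the other hand, the weights in the vote play no role, and the proof applies to any voting rule that respects unanimity.

\newpage
\appendix
\section{Theoretical Results and Proofs}\label{apx:proofs}

\subsection{Proofs}\label{apx:main}
Assumptions \ref{as:form} and \ref{as:consistent} are in force throughout. We say that a teaching set $U$ \emph{reaches} point $i$ if $i$ lies in the region of some member of $U$, that is, if $B_i(U)\ne\emptyset$.

\medskip
\noindent\textbf{Proposition \ref{prop:count}.} \textit{If $D\subseteq\bigcap_{s=1}^k U_s$ and $E\subseteq\bigcup_{s=1}^k U_s$, then $\sum_{s=1}^k L(U_s)\le (k-1)L(D)+L(E)$.}

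\begin{proof}
We compare the contributions of a fixed point $i$ to the two sides. A set that reaches $i$ pays $c_i(r_i)$ there, because by consistency the vote is unanimous for $r_i$. Every other set pays $c_i(g_0(z_i,a_i))$, which is at least as much by \eqref{eq:best}. So it suffices to show that, of the two lists of length $k$
\[
(U_1,\dots,U_k)\qquad\text{and}\qquad(D,\dots,D,E),
\]
the first has at least as many entries that reach $i$ as the second. If $D$ reaches $i$, then every $U_s$ does. Otherwise, only $E$ can reach $i$ in the second list, and if it does, then so does some $U_s$.
\end{proof}

\noindent\textbf{Theorem \ref{th:main}.} \textit{$F$ is nonnegative, monotone and submodular, and $L(D_m)\le(1-\frac1e)L(D^*)+\frac1e L(\emptyset)$.}

\begin{proof}
\textbf{Monotonicity and nonnegativity ($k=1$).} With $D=\emptyset$, inequality \eqref{eq:key} says that $L(U_1)\le L(E)$ whenever $E\subseteq U_1$. Thus $F$ is monotone and $F\ge F(\emptyset)=0$.

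\medskip
\noindent\textbf{Submodularity ($k=2$).} With $D=U_1\cap U_2$ and $E=U_1\cup U_2$, inequality \eqref{eq:key} says that
\[
F(U_1)+F(U_2)\ge F(U_1\cap U_2)+F(U_1\cup U_2).
\]

\noindent\textbf{Greedy bound ($k=m$).} By monotonicity we may assume that $D^*=\{j_1,\dots,j_m\}$ has exactly $m$ elements. For $0\le t<m$, take $D=D_t$, $E=D^*$ and $U_s=D_t\cup\{j_s\}$. Then $L(D_{t+1})\le L(U_s)$ for every $s$, by the greedy choice if $j_s\notin D_t$ and by monotonicity otherwise. Hence \eqref{eq:key} gives
\[
m\,L(D_{t+1})\le(m-1)L(D_t)+L(D^*).
\]
Subtract $mL(D^*)$, divide by $m$ and iterate. Since $L(\emptyset)\ge L(D^*)$, we get
\[
L(D_m)-L(D^*)\le\Big(1-\frac1m\Big)^m\big(L(\emptyset)-L(D^*)\big)\le\frac1e\big(L(\emptyset)-L(D^*)\big).\qedhere
\]
\end{proof}

\subsection{Joint Selection of Examples and Radii}\label{apx:joint}
The proof above is complete for the algorithm as analyzed in \cite{mss}. We now check the form in which each round chooses a pair $(j,\gamma)$ of least loss, where $j$ is an unused example and $\gamma$ is a consistent radius equal to the similarity of $z_j$ to some data point. A tie may then lead the algorithm to use an example with less than its largest region.

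Let teaching sets be sets of such consistent pairs, and let $D^*$ be optimal among those with at most $m$ pairs. The proof of Proposition \ref{prop:count} applies word for word, even to sets in which an example appears with several radii. The proof of Theorem \ref{th:main} uses the greedy choice only through the inequality
\begin{equation}\label{eq:step}
L(D_{t+1})\le L(D_t\cup\{d\})\qquad\text{for } d\in D^*.
\end{equation}
This is immediate if the example of $d$ is unused in $D_t$.

Otherwise, there is an earlier round $u<t$ with $D_{u+1}=D_u\cup\{d'\}$, where $d'$ has the same example as $d$. The regions of $d$ and $d'$ are nested. Therefore $D_{u+1}\cup\{d\}$ reaches the same points, and has the same loss, as one of $D_u\cup\{d\}$ and $D_u\cup\{d'\}$. Both were candidates in round $u$, so $L(D_{u+1}\cup\{d\})\ge L(D_{u+1})$. Inequality \eqref{eq:key} with $k=2$ gives
\[
L(D_{u+1}\cup\{d\})+L(D_t)\le L(D_{u+1})+L(D_t\cup\{d\}).
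\]
Hence $L(D_t\cup\{d\})\ge L(D_t)\ge L(D_{t+1})$, which is \eqref{eq:step}. Theorem \ref{th:main} thus holds for the joint search under every tie-breaking rule.

\end{document}
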